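# A Short Convergence Proof for the Second-Order Differential Equation System with Feedback Controls for Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Chen, Wang, Sun and Yuan for their second-order system with feedback controls for convex programming. We assume that a saddle point exists, that the feedback multiplier is bounded, and that the data are convex and satisfy Lipschitz conditions on a closed convex set containing the basic set $Q$ and the primal trajectory. The original argument uses these assumptions too. Of its parameter restrictions, we need only two. The proof shows that a sum of four squared distances to any saddle point is nonincreasing. This gives convergence of the whole trajectory, monotonically in a norm on positions and velocities. Two explicit examples show that the distance of the position alone need not be monotone, and that assumptions imposed only on $Q$ do not suffice.

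## Keywords

Convex Programming, Saddle Point, Projection Operator, Second-Order Differential Equation, Fejér Monotonicity

## 1. Introduction

Let $Q\subseteq\mathbb R^n$ be closed and convex, and let $f:\mathbb R^n\to\mathbb R$ and $g=(g_1,\dots,g_m):\mathbb R^n\to\mathbb R^m$ be differentiable, with $f$ and each $g_i$ convex on $Q$. The problem studied here is

$$\min\{f(x): g(x)\le 0,\ x\in Q\}.\tag{1.1}$$

Its Lagrange function is $\mathcal L(x,p)=f(x)+\langle p,g(x)\rangle$. As in [1], a solution is taken together with its multiplier. It is thus a saddle point, that is, a pair $(x^*,p^*)\in Q\times\mathbb R^m_+$ with

$$\mathcal L(x^*,p)\le \mathcal L(x^*,p^*)\le \mathcal L(x,p^*),\qquad\forall x\in Q,\ p\in\mathbb R^m_+.\tag{1.2}$$

Antipin [2] used feedback controls to make first-order gradient processes converge to saddle points, and in [3] he studied a second-order gradient projection method. Wang, Chen and Sun [4] treated constrained variational inequalities by a controlled second-order system. Chen, Wang, Sun and Yuan [1] introduced the system (2.3)-(2.5) below for problem (1.1), and their Theorem 3.1 asserts that its trajectory converges to a saddle point. Their proof bounds the positions by an integrating factor, then bounds the velocities, and then bounds four integrals. It ends with convergence along one sequence of times.

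The closest proofs of full convergence that we know are those of Attouch and Maingé [5] and Boţ and Csetnek [6]. They concern equations with a cocoercive operator and a single scalar damping, so they do not cover the present system as stated. They pass through a similar chain of bounds, then prove that the velocity tends to zero, and finally apply Opial's lemma.

Our proof needs none of these stages. We attach to the position $x$ the extrapolated point $\hat x=x+(2\mu_1/\beta_1)\dot x$, and likewise $\hat p$ to $p$. A weighted Euclidean distance from $(x,\hat x,p,\hat p)$ to $(x^*,x^*,p^*,p^*)$ is then nonincreasing for every saddle point, and both boundedness and convergence follow directly.

The ingredients have precedents. The projection estimate (3.6) is inequality (3.17) of [1], which we derive again in three displays. Energies made of squared norms of combinations of position and velocity are familiar from Su, Boyd and Candès [7] and from Attouch, Chbani, Peypouquet and Redont [8]. The final step is the classical argument for Fejér monotone sequences [9, Chapter 5]; see Freund and Pischke [10] for continuous time. Our contribution is the choice of distance (3.2), whose exact derivative (3.7) replaces the whole chain of bounds.

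Section 2 sets up the system, and Section 3 states and proves the theorem. Section 4 gives two examples which explain how the wording of the theorem in [1] has to be read.

## 2. Preliminaries

We write $\Pi_S$ for the Euclidean projection onto a nonempty closed convex set $S$, and $\Pi_+$ when $S=\mathbb R^m_+$. The following facts are standard.

**Lemma 2.1.** *A point $w\in S$ equals $\Pi_S(z)$ if and only if*

$$\langle w-z,v-w\rangle\ge0,\qquad\forall v\in S.\tag{2.1}$$

*Moreover, $\Pi_S$ is nonexpansive.*

**Proof.** Inequality (2.1) is the first-order optimality condition for minimizing $\frac12\|\cdot-z\|^2$ over $S$. If $w'=\Pi_S(z')$, adding two instances of it gives $\|w-w'\|^2\le\langle z-z',w-w'\rangle$. $\square$

Fix $\alpha>0$. By Lemma 2.1, the first-order conditions for the two extremum problems in (1.2) read

$$x^*=\Pi_Q\big(x^*-\alpha\nabla_x\mathcal L(x^*,p^*)\big),\qquad p^*=\Pi_+\big(p^*+\alpha g(x^*)\big).\tag{2.2}$$

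By convexity, these equations characterize the saddle points.

The system of [1] has positive parameters $\mu_1,\beta_1,\mu_2,\beta_2$ and is

$$\mu_1\ddot x+\beta_1\dot x+x=\Pi_Q\big(x-\alpha\nabla_x\mathcal L(x,\bar u)\big),\tag{2.3}$$

$$\mu_2\ddot p+\beta_2\dot p+p=\Pi_+\big(p+\alpha g(x+\mu_1\ddot x+\beta_1\dot x)\big),\tag{2.4}$$

$$\bar u=\Pi_+\big(p+\alpha g(x)\big).\tag{2.5}$$

The initial positions and velocities at $t_0$ are arbitrary. We abbreviate

$$a=\mu_1\ddot x+\beta_1\dot x,\qquad b=\mu_2\ddot p+\beta_2\dot p,\qquad y=x+a,\qquad q=p+b.$$

Then $y\in Q$ and $q,\bar u\in\mathbb R^m_+$, and Lemma 2.1 gives

$$\langle a,y-v\rangle\le\alpha\langle\nabla_x\mathcal L(x,\bar u),v-y\rangle,\qquad\forall v\in Q,\tag{2.6}$$

$$\langle b,q-r\rangle\le\alpha\langle g(y),q-r\rangle,\qquad\forall r\in\mathbb R^m_+,\tag{2.7}$$

$$\alpha\langle g(x),r-\bar u\rangle\le\langle\bar u-p,r-\bar u\rangle,\qquad\forall r\in\mathbb R^m_+.\tag{2.8}$$

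We make two assumptions on the data and on a trajectory defined for $t\ge t_0$.

**(A1)** There is a closed convex set $D$, containing $Q$ and all the points $x(t)$, on which $f$ and each $g_i$ are convex and $\nabla f$, $\nabla g_i$ and $g$ are Lipschitz with constants $L_0$, $L_i$ and $|g|$, respectively.

**(A2)** There is a vector $C$ such that $\bar u(t)\le C$ componentwise for all $t\ge t_0$.

For instance, $D$ may be $\mathbb R^n$, or $Q$ itself if the trajectory stays in $Q$. The statement in [1] mentions only $Q$, but its proof applies convexity and the Lipschitz bounds at the point $x(t)$, in (3.2), (3.4) and (3.11) there. Assumption (A1) makes this use explicit. Example 4.2 shows that the theorem is false if the hypotheses are imposed only on $Q$.

With $L=(L_1,\dots,L_m)$, put

$$M=L_0+\langle L,C\rangle,\qquad K=1-\frac{\alpha M}{2}-\alpha^2|g|^2.$$

Since $0\le\bar u\le C$, the function $\mathcal L(\cdot,\bar u)$ is convex on $D$ and its gradient is $M$-Lipschitz there. Hence, for $v\in Q$,

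$$\begin{aligned}
\langle\nabla_x\mathcal L(x,\bar u),v-x\rangle&\le\mathcal L(v,\bar u)-\mathcal L(x,\bar u),\\
\langle\nabla_x\mathcal L(x,\bar u),x-y\rangle&\le\mathcal L(x,\bar u)-\mathcal L(y,\bar u)+\tfrac M2\|a\|^2.
\end{aligned}\tag{2.9}$$

## 3. Convergence of the Second-Order Differential Equation System

**Theorem 3.1.** *Suppose that a saddle point (1.2) exists. Let $(x(t),p(t))$, $t\ge t_0$, be a trajectory of (2.3)-(2.5) with any initial data, for which (A1) and (A2) hold. Assume that*

$$\mu_1<K\beta_1^2,\qquad \mu_2<\tfrac34\beta_2^2.\tag{3.1}$$

*Set $\hat x=x+\frac{2\mu_1}{\beta_1}\dot x$ and $\hat p=p+\frac{2\mu_2}{\beta_2}\dot p$. Then for every saddle point $(x^*,p^*)$ the function*

$$E(t)=\frac{\beta_1}{4}\Big(\|x-x^*\|^2+\|\hat x-x^*\|^2\Big)+\frac{\beta_2}{4}\Big(\|p-p^*\|^2+\|\hat p-p^*\|^2\Big)\tag{3.2}$$

*is nonincreasing, and for one saddle point it tends to zero. For that saddle point, $(x,p,\dot x,\dot p)\to(x^*,p^*,0,0)$ as $t\to\infty$, monotonically in the norm defined by $\sqrt E$.*

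**Proof.** Fix a saddle point $(x^*,p^*)$.

*Step 1: the projections.* Use (2.6) and (2.9) with $v=x^*$, and then the inequality $\mathcal L(x^*,\bar u)\le\mathcal L(y,p^*)$ from (1.2). This gives

$$\begin{aligned}
\langle a,y-x^*\rangle&\le\alpha\big(\mathcal L(x^*,\bar u)-\mathcal L(y,\bar u)\big)+\tfrac{\alpha M}{2}\|a\|^2\\
&\le\alpha\langle g(y),p^*-\bar u\rangle+\tfrac{\alpha M}{2}\|a\|^2.
\end{aligned}\tag{3.3}$$

Adding (2.7) with $r=p^*$, we obtain

$$\langle a,y-x^*\rangle+\langle b,q-p^*\rangle\le\alpha\langle g(y),q-\bar u\rangle+\tfrac{\alpha M}{2}\|a\|^2.\tag{3.4}$$

Since $\Pi_+$ is nonexpansive, $\|q-\bar u\|\le\alpha\|g(y)-g(x)\|\le\alpha|g|\,\|a\|$. So (2.8) with $r=q$ and the inequality $\langle\xi,\eta\rangle\le\frac14\|\xi+\eta\|^2$ give

$$\begin{aligned}
\alpha\langle g(y),q-\bar u\rangle&\le\langle\bar u-p,q-\bar u\rangle+\alpha\langle g(y)-g(x),q-\bar u\rangle\\
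&\le\tfrac14\|b\|^2+\alpha^2|g|^2\|a\|^2.
\end{aligned}\tag{3.5}$$

Because $y=x+a$ and $q=p+b$, inequalities (3.4) and (3.5) yield

$$\langle a,x-x^*\rangle+\langle b,p-p^*\rangle\le-K\|a\|^2-\tfrac34\|b\|^2.\tag{3.6}$$

*Step 2: the distance decreases.* The derivative of the first summand of (3.2) is

$$\begin{aligned}
&\Big\langle x-x^*,\tfrac{\beta_1}{2}\dot x\Big\rangle+\Big\langle x-x^*+\tfrac{2\mu_1}{\beta_1}\dot x,\ \tfrac{\beta_1}{2}\dot x+\mu_1\ddot x\Big\rangle\\
&\qquad=\langle a,x-x^*\rangle+\frac{\mu_1}{\beta_1^2}\Big(\|a\|^2-\|\mu_1\ddot x\|^2\Big),
\end{aligned}\tag{3.7}$$

since $\|a\|^2-\|\mu_1\ddot x\|^2=\langle\beta_1\dot x,\beta_1\dot x+2\mu_1\ddot x\rangle$. The same identity holds for the second summand, with $p,b,\mu_2,\beta_2$. By (3.6),

$$\dot E\le-\Big(K-\frac{\mu_1}{\beta_1^2}\Big)\|a\|^2-\Big(\frac34-\frac{\mu_2}{\beta_2^2}\Big)\|b\|^2-\frac{\mu_1^3}{\beta_1^2}\|\ddot x\|^2-\frac{\mu_2^3}{\beta_2^2}\|\ddot p\|^2.\tag{3.8}$$

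All four coefficients are negative by (3.1). Thus $E$ is nonincreasing, and $(x,p)$ is bounded.

*Step 3: the limit.* Since $E\ge0$ is nonincreasing, there are times $t_k\to\infty$ with $\dot E(t_k)\to0$. Passing to a subsequence, we may assume that $(x(t_k),p(t_k))\to(x',p')$. By (3.8), the vectors $a,b,\ddot x,\ddot p$ tend to zero along $t_k$, and hence so do $\dot x$ and $\dot p$.

Let $k\to\infty$ in the system. Equations (2.4) and (2.5) give $p'=\Pi_+(p'+\alpha g(x'))=\lim\bar u(t_k)$, and then (2.3) gives $x'=\Pi_Q(x'-\alpha\nabla_x\mathcal L(x',p'))$. By (2.2), the pair $(x',p')$ is a saddle point.

We may therefore take $(x^*,p^*)=(x',p')$ in (3.2). The resulting function $E$ is nonincreasing and $E(t_k)\to0$, so $E(t)\to0$. $\square$

**Remark 3.2.** Theorem 3.1 of [1] assumes

$$0<\alpha<\frac{\sqrt{M^2+16|g|^2}-M}{4|g|^2},\qquad \frac1{2K}<\beta_1<\mu_1<K\beta_1^2,\qquad \frac23<\beta_2<\mu_2<\frac34\beta_2^2.\tag{3.9}$$

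These conditions include (3.1), so the entire parameter range of [1] is covered. The bound on $\alpha$ says that $K>0$, which (3.1) implies. The remaining inequalities are not needed.

The phrase "converges monotonically in norm" is explained in [1] as $x(t)\to x^*$ and $p(t)\to p^*$. Theorem 3.1 proves this convergence and supplies a norm in which it is monotone. Example 4.1 shows that the norm has to involve the velocities.

**Remark 3.3.** As in [1], the hypotheses refer to a trajectory defined for all $t\ge t_0$. If $D=\mathbb R^n$, this comes for free. The system is then locally Lipschitz, and (3.8) bounds positions and velocities as long as $\bar u\le C$. Hence a maximal solution satisfying this bound is global.

**Remark 3.4.** With $h=\frac12\|x-x^*\|^2$, the first summand of $E$ equals $\mu_1\dot h+\beta_1h+(\mu_1^2/\beta_1)\|\dot x\|^2$. Functionals of this type, with a larger coefficient of $\|\dot x\|^2$, occur in [1], [5] and [6]. There they serve as differential inequalities for $h$, which are then integrated. Writing the functional as a squared distance is what makes that work unnecessary.

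## 4. Examples

The two examples are solved exactly and play no part in the proof. In both, $t_0=0$, $\alpha=1$, $\beta_2=2$ and $\mu_2=5/2$.

**Example 4.1.** *The distance of the position to the limit need not be monotone, even if the system starts at rest.* Take $Q=D=\mathbb R$, $f(x)=x^2/2$ and $g(x)=x/4-1$. The only saddle point is $(0,0)$. We have $M=1$, $|g|=1/4$ and $K=7/16$, so $\beta_1=4$ and $\mu_1=5$ satisfy (3.9). Let

$$x(t)=e^{-2t/5}\Big(\cos\frac t5+2\sin\frac t5\Big),\qquad p(t)=0.$$

Since $|x(t)|\le\sqrt5<4$, we have $\bar u=0$. Equation (2.3) becomes $5\ddot x+4\dot x+x=0$, which holds, and both sides of (2.4) vanish. Also $\dot x(0)=\dot p(0)=0$. The point $(x(t),p(t))$ passes through $(0,0)$ and leaves it infinitely often. Its distance to $(0,0)$ is therefore not monotone in any norm on $\mathbb R^2$.

**Example 4.2.** *Assumptions imposed only on $Q$ do not give convergence.* Take

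$$Q=\mathbb R\times\{0\},\qquad f(x)=-\tfrac54x_1^4x_2^2,\qquad g(x)=-1.$$

On $Q$, both $f$ and $\nabla f$ vanish. So on $Q$ the data are convex and satisfy the Lipschitz conditions with $L_0=L_1=0$ and $|g|=1/4$, although $f$ is not convex on $\mathbb R^2$. Every pair $(x,0)$ with $x\in Q$ is a saddle point. Here $K=15/16$, and $\beta_1=6$, $\mu_1=8$ satisfy (3.9).

With $p=0$ we have $\bar u=0$, equation (2.4) holds, and (2.3) reads

$$8\ddot x_1+6\dot x_1=5x_1^3x_2^2,\qquad 8\ddot x_2+6\dot x_2+x_2=0.$$

This system has the unbounded solution $x(t)=(e^{t/2},e^{-t/2})$. Some assumption outside $Q$, such as (A1), is therefore needed.

## 5. Conclusion

Under (A1), (A2), (3.1) and the existence of a saddle point, the system (2.3)-(2.5) is Fejér monotone in the variables $(x,\hat x,p,\hat p)$. This follows from the three projection inequalities and one differentiation. It gives convergence of the whole trajectory to a saddle point, for a parameter range containing that of [1].
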